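# Reconciling Group and Within-Group Fairness: Utility Maximization Under Sufficiency with Three Outcome Classes and Many Decisions

Claude

*Autonomous unpublished manuscript*

## Abstract

Sufficiency requires each decision to carry the same risk in every protected group. For binary outcomes and decisions, maximizing utility under this constraint is known to cause within-group unfairness. We study a decision maker who has $K$ decision levels and a smooth, strongly convex value function, and groups whose score densities are positive with bounded logarithmic derivatives. We show that the conflict depends on the number of outcome classes.

With three classes and $K$ large enough, every utility-maximizing sufficient rule is deterministic and divides each group into convex regions by linear thresholds. The required $K$ does not depend on the number of groups or on their sizes. We also determine the utility cost of sufficiency. It equals $(P+o(1))/K^2$, where $P$ is an explicit integral of the Fisher information of group membership.

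For any number of classes from three upward, we construct exactly sufficient rules with convex regions and asymptotically optimal loss, again uniformly in the number of groups. No such uniform guarantee holds for binary outcomes.

## 1 Introduction

Prediction-based systems turn risk scores into decisions about credit, detention and medical care. A common way to make them fair is to maximize the decision maker's utility subject to a group fairness constraint [2]. Before imposing a constraint, a regulator needs to know which rule a rational decision maker will then choose and how much utility will be lost.

For statistical parity and equal opportunity, the answer is a group-specific threshold [8, 16]. Sufficiency behaves differently. Baumann, Hannák and Heitz [3] solved the problem for binary outcomes and decisions. They found that, outside an exceptional case, the optimal rule violates *within-group fairness* in all groups but one: some individuals are selected while better candidates from their own group are rejected. This raises the question of whether such treatment is inherent in sufficiency.

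Many applications have more than two outcomes. A loan can be repaid on schedule, repaid early, or default. One might expect additional classes to deepen the conflict, because each adds a constraint for every group and every decision. We show that, when there are enough decision levels, the opposite happens.

Our results assume a smooth, strongly convex value function and positive score densities with bounded logarithmic derivatives (Section 3.1). They are as follows.

- **Optimal rules.** For three outcome classes and $K\ge K_0$ decisions, every optimal sufficient rule is within-group fair in every group. The number $K_0$ depends on the value function and the smoothness bound, but not on the number or sizes of the groups. No genericity assumption is needed (Theorem 8a).
- **The price of sufficiency.** In the same setting, we find the utility cost up to $o(K^{-2})$ (Theorem 8b). For quadratic loss and pooled score density $f$, the leading term is
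$$\frac{25}{3888\,K^2}\Big(\int\sqrt f\Big)^2\int\sum_a\frac{|\nabla \Pr[A=a\mid p]|^2}{\Pr[A=a\mid p]}\,dp .$$
- **Any number of classes from three upward.** One fixed list of risk profiles can be matched exactly, in a within-group fair way, by every group that obeys the smoothness bound. Lists with this property attain the unconstrained loss up to a factor $1+o(1)$ (Theorem 5).
- **Binary outcomes are exceptional.** For every $K$, there are $K+1$ nearly identical groups for which no rule satisfies both requirements (Proposition 2).

Section 2 reviews earlier work. Section 3 states the optimization problem and solves it. Section 4 gives examples, and Section 5 concludes.

## 2 Related Work

### 2.1 Sufficiency and Optimal Decisions

Thresholding a calibrated score generally destroys sufficiency [6, 7]. Canetti et al. [6] restore equal predictive values by deferring some cases, without constraining the risk of the deferred cases. Liu et al. [19] bound violations of sufficiency by excess risk, which gives approximate guarantees.

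The closest work is [3], from which we take the notion of within-group fairness and the two-step approach of first fixing the predictive values and then optimizing over them. Zeng et al. [22] give a condition under which optimal rules for predictive parity alone are threshold rules. Benger and Ligett [4] solve the binary problem under sufficiency for finitely supported scores, and note that exact feasibility becomes more restrictive as groups are added. Favier and Calders [12] show that many fairness constraints can force cherry-picking within groups. Toren [20] observes, for one population, that preset risk levels need not be attainable by intervals of a score.

Optimal multiclass rules are known for statistical parity [21]. To our knowledge, neither the form of the optimal rule nor its cost has been determined for sufficiency with several outcome classes and many decisions.

### 2.2 Partitions with Prescribed Moments

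Without constraints, our problem is optimal quantization. We use its asymptotic theory [15] and Fejes Tóth's moment inequality [13]. Lemma 6 adapts the known stability of the hexagonal pattern [5, 14].

The duality in Lemma 3 is standard in moment persuasion [10]. There, optimal signals are organized by convex cells, but one cell may have to serve several posterior means [18]. Such sharing is what permits within-group unfairness, and our task is to exclude it. Convex partitions with prescribed *masses* always exist [1], and our derivative formula parallels the one used for that problem [17]. Sufficiency prescribes *centroids*, for which existence can fail.

## 3 Optimal Decisions Under Sufficiency

We first set up the problem and extend within-group fairness to several classes. We then show that the two requirements are compatible (Section 3.4) and that, for three classes, a utility maximizer satisfies both when only sufficiency is imposed (Section 3.5).

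### 3.1 Problem Statement and Notations

Each individual has a group $A\in\{1,\dots,m\}$, an outcome $Y\in\mathbb R^d$, and a score $p$ with $\mathbb E[Y\mid p,A]=p$. Scores lie in a convex polytope $\Omega\subset\mathbb R^d$ with nonempty interior. An outcome with $d+1$ classes corresponds to a simplex. Two binary outcomes correspond to $\Omega=[0,1]^2$.

Group $a$ has share $\pi_a>0$ and score density $f_a$. Write $f=\sum_a\pi_af_a$ and $r_a=f_a/f$, so that $\pi_ar_a(p)=\Pr[A=a\mid p]$.

A *rule* consists of a *menu* $c=(c_1,\dots,c_K)\in\Omega^K$ of risk profiles and a possibly randomized assignment of a decision $D\in\{1,\dots,K\}$ based on $(p,A)$. It is *sufficient* if
$$\mathbb E\big[(p-c_j)\mathbf 1\{D=j\}\mid A=a\big]=0\qquad\text{for all }a,j. \tag{1}$$
For a categorical outcome, (1) holds for some menu exactly when $Y$ and $A$ are independent given $D$. For several binary outcomes, it expresses sufficiency for each of them.

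Let $V(p)$ be the expected utility of the best action for an individual with score $p$. At level $j$, the decision maker takes the action that is best for $c_j$. Since expected utility is affine in the score, the utility forgone is
$$B(p,c_j)=V(p)-V(c_j)-\nabla V(c_j)\cdot(p-c_j).$$
Maximizing utility is therefore the same as minimizing the *loss* $\mathbb E\,B(p,c_D)$.

Throughout, $V$ is $C^3$ near $\Omega$ and $Q=\frac12\nabla^2V$ is positive definite on $\Omega$. This models actions, such as prices or doses, that are chosen from a continuum. The choice $V(p)=|p|^2$ gives quadratic loss. We use one of two assumptions on the groups:

- **(D1)** Each $\log f_a$ is $\Lambda$-Lipschitz on $\Omega$.
- **(D2)** Each $\log f_a$ is $C^2$ on $\Omega$, with first and second derivatives of norm at most $\Lambda$.

Either assumption bounds the densities above and away from zero. Unless stated otherwise, constants and error terms depend only on $\Omega$, $V$ and $\Lambda$. In particular, they are uniform in $m$, the shares and the densities.

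### 3.2 Within-Group Fairness

**Definition 1** (Within-group fairness). A rule is *within-group fair* if, in each group and up to null sets, it is deterministic and the set of scores receiving each decision is convex.

If two members of a group receive the same decision, then so does every member whose score lies between theirs. Any two decisions are separated by a threshold on a linear risk index.

For $d=1$, the regions are intervals. Under (1) each interval contains its profile, so higher scores receive decisions with higher risk. For sufficient binary rules we thus recover the definition of [3]. In that dimension, no fixed number of decisions can serve arbitrarily many groups.

**Proposition 2.** *Let $\Omega=[0,1]$ and $m>K$. Let the $f_a$ be proportional to positive polynomials of degree less than $2K$. For almost every choice of their coefficients, no rule with $K$ decisions is both sufficient and within-group fair.*

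The proof is in Appendix A. These densities can be arbitrarily close to uniform.

### 3.3 Decision Rules With and Without the Constraint

Let $L_K$ be the least loss of any rule and $L_K^{\rm suf}$ the least loss of a sufficient rule. Both are attained: menus form a compact set, assignment probabilities form a weak-* compact set, and the loss and constraints are jointly continuous.

Without the constraint, each score is assigned to the profile that minimizes $B(p,c_j)$. Zador's theorem, in Gruber's Riemannian form [15], gives
$$L_K=(z_d+o(1))\,K^{-2/d}\Big(\int_\Omega\big(f\,(\det Q)^{1/d}\big)^{d/(d+2)}\Big)^{(d+2)/d}. \tag{2}$$
Here $z_d>0$ depends only on $d$, and $z_2=5/(18\sqrt3)$ [13]. The theorem applies because $B$ is comparable to squared distance in the metric $Q$, with ratio tending to one at short range. The error is uniform under (D1), since the log-densities form a compact set in the supremum norm.

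To handle the constraint, we attach a *tilt* $u_j\in\mathbb R^d$ to each decision and put
$$q_j(p)=B(p,c_j)+2u_j\cdot(p-c_j),\qquad S_j(u)=\{p\in\Omega:q_j(p)=\min_kq_k(p)\}.$$
The differences $q_j-q_k$ are affine, so the cells $S_j(u)$ are convex. Call $u$ *proper* if none of these differences, for $j\ne k$, is constant. Ties then have measure zero, and the cells define the *tilted rule*. This rule maximizes expected utility for an adjusted utility matrix, so it is the multiclass counterpart of a group-specific threshold. Define
$$\Phi_a(u)=\int_\Omega\min_jq_j\;f_a,\qquad e^a_j(u)=\int_{S_j(u)}(p-c_j)f_a .$$
The function $\Phi_a$ is concave. At a proper $u$, dominated convergence gives $\nabla\Phi_a=2e^a$.

**Lemma 3.** *Fix a menu and a group $a$. Every assignment satisfying (1) for this group has loss at least $\Phi_a(u)$ in the group, for every $u$. If $u$ is proper and $e^a(u)=0$, the tilted rule is the unique optimal such assignment, up to null sets.*

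*Proof.* By (1), the loss equals $\mathbb E[q_D(p)\mid A=a]$. This is at least $\Phi_a(u)$, with equality exactly when $D$ minimizes $q_j(p)$ almost surely. The tilted rule satisfies (1) when $e^a(u)=0$. ∎

The difficulty is to find a zero of $e^a$ that is proper.

### 3.4 Fair Decision Rules for Three or More Classes

We first construct a menu that works for every nearly constant density.

**Lemma 4.** *Let $d\ge2$, let $S\subset\mathbb R^d$ be a simplex, let $y_1,\dots,y_n\in S$ be distinct, and let $\eta>0$. There are $n+2d+3$ profiles $c_j$ and a number $\delta>0$ with the following property. For every density $g$ on $S$ with $\sup g\le(1+\delta)\inf g$, there is a partition of $S$ into convex cells $S_j$ of positive volume whose centroids under $g$ are the $c_j$, and*
$$\sum_j\int_{S_j}|x-c_j|^2dx\le(1+\eta)\int_S\min_{i\le n}|x-y_i|^2dx .$$

*Proof.* Place the origin at an interior point of $S$ other than the $y_i$. Let $v_0,\dots,v_d$ be the unit vertices of a regular simplex centered there. Extend the list of points $y_j$ by $0$, the $\tau v_i$ and the $2\tau v_i$. For small $\tau>0$, the Voronoi cells of $0$ and $\tau v_i$ are
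$$F=\{x:\max_k x\cdot v_k\le\tau/2\},\qquad F_i=\{x:\tau/2\le x\cdot v_i=\max_kx\cdot v_k\le\tau\}.$$
Let $c_j$ be the centroids of all the Voronoi cells in $S$ under the uniform density. By symmetry, $F$ has centroid $0$ and $F_i$ has centroid $\beta v_i$, with a common $\beta>\tau/2$.

We claim that a continuous function $\psi$ that is affine on each cell and vanishes at every centroid is zero. On $F$, write $\psi=\xi\cdot x$. Continuity gives $\psi=\xi\cdot x+t_i(x\cdot v_i-\tau/2)$ on $F_i$. Since $d\ge2$, any two of the $F_i$ share a facet, so all $t_i$ equal some $t$. At the centroids,
$$\beta\,\xi\cdot v_i+t(\beta-\tau/2)=0 .$$
Summing over $i$ gives $t=0$, and then $\xi=0$. If $\psi$ vanishes on one cell, it vanishes on a facet and at an interior point of each adjacent cell, hence on that cell. This proves the claim.

Now consider
$$\Psi_g(u)=\int_S\min_j\big(|x-y_j|^2+2u_j\cdot(x-c_j)\big)\,g(x)\,dx .$$
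For constant $g$, using the Voronoi assignment in place of the minimum shows that $\Psi_g(u)\le\Psi_g(0)$. If equality holds, that assignment still attains the minimum. The function equal to $2u_j\cdot(x-c_j)$ on cell $j$ is then the difference of two continuous minima, and the claim gives $u=0$.

Choose a closed ball around $u=0$ so small that throughout it ties are null, all cells have positive volume, and the asserted inequality holds. This is possible because at $u=0$ the inequality holds with $\eta=0$. For constant $g$, the maximum of $\Psi_g$ on the boundary of the ball is strictly below $\Psi_g(0)$. This remains true when $\delta$ is small. Hence $\Psi_g$ has a maximizer inside the ball. Its gradient vanishes there, which says that cell $j$ has centroid $c_j$ under $g$. ∎

**Theorem 5.** *Let $d\ge2$ and assume (D1).*

*(a) There is a menu of at most $C_\Omega(1+\Lambda)^d$ profiles, depending only on $\Omega$ and $\Lambda$, with which every population has a sufficient and within-group fair rule.*

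*(b) For every $\eta>0$ there is $K_0=K_0(\Omega,V,\Lambda,\eta)$ such that, for $K\ge K_0$, every population has a sufficient and within-group fair rule with at most $K$ decisions and loss at most $(1+\eta)L_K$.*

*In both parts, every group receives every decision with positive probability.*

*Proof.* For each integer $k\ge1$, the edgewise subdivision [11] splits a simplex into $k^d$ simplices of equal volume. After scaling by $k$, each piece is a translate of one of at most $d!$ shapes, which do not depend on $k$.

(a) Triangulate $\Omega$, and apply Lemma 4 with $n=1$ to each of the finitely many resulting shapes. On a piece of the $k$-fold subdivision, each $f_a$ varies by a factor of at most $\exp(C_\Omega\Lambda/k)$. For $k$ of order $1+\Lambda$, the lemma therefore applies to every group on every piece. The union of the local menus is the required menu.

(b) Fix $\theta>0$. Triangulate $\Omega$ so finely that $Q$ and all admissible densities are constant up to factors $1+\theta$ on each simplex $T$. Let $Q_T$ and $f_T$ be their values at a fixed point of $T$. Choose $n$ so large that $2d+3\le\theta n$ and that (2) is accurate to a factor $1+\theta$ for $n$ points on each shape arising from each $T$, with uniform density and constant matrix $Q_T$. Apply Lemma 4, with tolerance $\theta$ and in the norm of $Q_T$, to an optimal set of $n$ points on each shape.

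Put
$$\omega_T=|T|\big(f_T(\det Q_T)^{1/d}\big)^{d/(d+2)},\qquad K_T=K\omega_T\Big/\sum_{T'}\omega_{T'} .$$
Subdivide $T$ with $k_T=\lfloor(K_T/(n+2d+3))^{1/d}\rfloor$. As $K\to\infty$, all $k_T$ tend to infinity uniformly, so the lemma eventually applies to every group on every piece. The resulting rule has at most $K$ decisions. Averaging the groups' losses, its loss is at most
$$(1+O(\theta))\,z_d\sum_T\omega_T^{(d+2)/d}K_T^{-2/d}=(1+O(\theta))\,z_dK^{-2/d}\Big(\sum_T\omega_T\Big)^{(d+2)/d}.$$
By (2), this is $(1+O(\theta))L_K$. Take $\theta$ small. ∎

### 3.5 Optimal Decision Rules for Three Classes

Theorem 5 shows that fair rules exist. We now show, for $d=2$ and under (D2), that a utility maximizer chooses one. We proceed in two steps.

- First, we find the optimal assignment for a fixed menu that is nearly optimal without the constraint.
- Second, we compute the price of sufficiency precisely enough to show that every optimal sufficient rule has such a menu.

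Define
$$G=\frac5{36\sqrt3},\qquad s=\sqrt{\det Q},\qquad Z=\int_\Omega\sqrt{fs},\qquad\alpha=\frac Z{\sqrt{fs}} .$$

**Rescaling.** Put $h=K^{-1/2}$ and use the coordinate $x=p/h$ on $\Omega_K=\Omega/h$. We keep the names of $f_a,f,r_a,Q,s,\alpha$, now evaluated at $hx$. Their gradients are $O(h)$. We call the rescaled profiles *sites*, and replace $B$ by $b(x,c)=K\,B(hx,hc)$. Then $b(x,c)$ is comparable to $|x-c|^2$, and at bounded distance it equals $(1+O(h))(x-c)^\top Q(c)(x-c)$.

We define $q_j,S_j(u),\Phi_a,e^a_j$ in these coordinates, so that all losses are multiplied by $K^2$. Write
$$E(c)=\int_{\Omega_K}\min_jb(x,c_j)\,f,\qquad E_K=\min_cE(c)=K^2L_K .$$
By (2), $E_K=(2GZ^2+o(1))K$. Let $S_j=S_j(0)$, let $v_j$ be its area, and let $e_j=\int_{S_j}(x-c_j)f$.

Call $S_j$ *$\eta$-regular* if it is a hexagon that does not touch $\partial\Omega_K$, and the vertices of $Q(c_j)^{1/2}(S_j-c_j)$ are within $\eta$ of those of a regular hexagon centered at $0$.

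**Lemma 6.** *Let $c$ have $K$ distinct sites and $E(c)\le E_K+\delta$, with $K$ large. If $\delta\le M$, the following hold, with constants that may also depend on $M$.*

*(i) All cells have bounded diameter.*

*(ii) For some $\eta_K\to0$, all but $o(K)$ cells are $\eta_K$-regular and satisfy $|v_j-\alpha(c_j)|\le\eta_K$.*

*Moreover, there are constants $\delta_0,\rho>0$ such that the following hold if $\delta\le\delta_0$.*

*(iii) Each cell contains the disc of radius $\rho$ around its site, and $|e_j|\le C\sqrt\delta$.*

*(iv) For every $\eta>0$ there is $R$ such that, for all large $K$, every site is within distance $R$ of an $\eta$-regular cell whose six neighbors are $\eta$-regular.*

The proof is in Appendix B. The next lemma completes the first step. We write $\|u\|_\infty=\max_j|u_j|$.

**Lemma 7.** *There are constants $\delta_1>0$ and $K_1$ such that the following holds whenever $K\ge K_1$ and $c$ has distinct sites with $E(c)\le E_K+\delta$, where $\delta\le\delta_1$. For every group $a$ there is a proper tilt $u^a$ whose cells all have positive area and which satisfies*
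$$e^a(u^a)=0,\qquad\|u^a\|_\infty\le C(\sqrt\delta+h).$$

*Proof.* Fix $a$. Since $f_a=r_af$, Lemma 6 gives
$$e^a_j(0)=r_a(c_j)e_j+O(h)=O(\sqrt\delta+h). \tag{3}$$
We show that the derivative of $e^a$ has a uniformly bounded inverse.

*The derivative.* For $\|u\|_\infty$ below a small constant, $u$ is proper, and each $S_j(u)$ has bounded diameter and contains a disc of fixed radius around $c_j$. Each cell is cut out by the sides of $\Omega_K$ and by the conditions $q_j\le q_k$ for boundedly many nearby sites. For a direction $\xi=(\xi_j)$, put
$$J_{jk}(x)=\xi_j\cdot(x-c_j)-\xi_k\cdot(x-c_k).$$
Moving $u$ in direction $\xi$ moves the edge between $j$ and $k$ into cell $j$ with speed $2J_{jk}/|\nabla(q_j-q_k)|$. The derivative of $e^a$ is therefore $-H(u)$, where $H(u)$ is the symmetric matrix with
$$\xi\cdot H(u)\xi=\sum_{\{j,k\}}\frac2{|\nabla(q_j-q_k)|}\int_{S_j(u)\cap S_k(u)}J_{jk}^2\,f_a . \tag{4}$$
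The integrals are with respect to length, and the weights of adjacent cells are bounded above and below. Write $H=H(0)$.

The lines that define a cell are pairwise distinct. Indeed, if $q_j=q_k=q_l$ along a line, one of the three functions would never be the strict minimum. Also, a line $q_j=q_k$ separates two discs in $\Omega_K$, so it is not a side. Both facts persist in limits of local configurations, because the discs have fixed radius. Edges of a polygon with nonempty interior vary continuously with its distinct defining lines, and the local configurations form a relatively compact family. Hence the blocks of $H(u)$ are uniformly continuous in $u$. Each row has boundedly many nonzero blocks, so
$$\|H(u)-H\|\to0\quad\text{uniformly as }\|u\|_\infty\to0, \tag{5}$$
in the operator norms of both $\ell^2$ and $\ell^\infty$.

*Seven hexagons.* Consider one cell $j$ of an exact regular honeycomb together with its six neighbors, with the sites at their centers. Suppose that $J$ vanishes on the twelve edges between these cells. Let $\psi_k(x)=\xi_k\cdot(x-c_k)$. The functions of two adjacent cells agree on their common edge and vanish at their respective centers. Each is therefore the other composed with the reflection in that edge.

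Going around a vertex $v$ of cell $j$, we find that $\psi_j$ is invariant under a product of three reflections. This product reverses orientation and fixes $v$ and $c_j$, so it is the reflection in the line through them. Thus $\xi_j$ is parallel to $v-c_j$. As this holds for all six vertices, $\xi_j=0$, and then $\xi$ vanishes on the neighbors too.

The sum of $\int J^2$ over the twelve edges is therefore positive definite in the seven tilts. This property is invariant under affine maps.

Now take an $\eta$-regular cell with $\eta$-regular neighbors. By Lemma 6(i) and (iii), all cell angles are bounded below. For small $\eta$ and large $K$, no fourth cell fits at a vertex of the central cell, so consecutive neighbors share a side. By compactness, we can fix $\eta$ so that the twelve-edge form of every such patch is uniformly positive definite.

*All other cells.* By Lemma 6(iv), any site $c_j$ is at bounded distance from the central site $c_i$ of such a patch. Consider the strip of parallel segments joining the discs of radius $\rho$ around $c_i$ and $c_j$. It lies in $\Omega_K$, has width $2\rho$, and meets at most $N$ edges, for a constant $N$. Edges shorter than $\rho/N$ block at most half its width. Some segment therefore avoids all vertices and crosses only edges of length at least $\rho/N$.

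Such an edge, between cells $k$ and $l$, lies at bounded distance from $c_l$ on a line at distance at least $\rho$ from $c_l$. Hence
$$|\xi_l|^2\le C\int_{S_k\cap S_l}\big(\xi_l\cdot(x-c_l)\big)^2\le C'\Big(|\xi_k|^2+\int_{S_k\cap S_l}J_{kl}^2\Big).$$
Following the segment bounds $|\xi_j|^2$ by a constant times the sum of $\int J^2$ over edges at bounded distance from $c_j$. Summing over $j$ counts each edge boundedly often. Thus, for a constant $\kappa>0$,
$$\xi\cdot H\xi\ge\kappa\|\xi\|_2^2 . \tag{6}$$

*Solving the equation.* We pass to $\ell^\infty$ as in [9]. For a small constant $\beta>0$, the matrix $I-\beta H$ has $\ell^2$ norm at most some constant $\lambda<1$. Its $n$th power has $O((n+1)^2)$ nonzero blocks per row, so its $\ell^\infty$ norm is $O((n+1)\lambda^n)$. Therefore $H^{-1}=\beta\sum_{n\ge0}(I-\beta H)^n$ is uniformly bounded on $\ell^\infty$.

By (5), the map $u\mapsto u+H^{-1}e^a(u)$ has Lipschitz constant at most $1/2$ on an $\ell^\infty$ ball of fixed radius. By (3), it maps that ball into itself when $\delta$ and $h$ are small. Its fixed point is the required $u^a$. ∎

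We now carry out the second step. In the original coordinates, define
$$P=G^2Z^2\int_\Omega s\sum_a\pi_a\frac{\nabla r_a^\top Q^{-1}\nabla r_a}{r_a}\,dp,\qquad G^2=\frac{25}{3888}. \tag{7}$$
The sum is the trace of $Q^{-1}$ times the Fisher information matrix of the family $\Pr[A=\cdot\mid p]$. Since $\sum_a\pi_ar_a=1$ and $|\nabla\log r_a|\le2\Lambda$, the number $P$ is uniformly bounded. It vanishes exactly when all groups have the same density.

**Theorem 8.** *Let $d=2$ and assume (D2).*

*(a) There is $K_0=K_0(\Omega,V,\Lambda)$ such that, for every $K\ge K_0$ and any number of groups, every optimal sufficient rule is a tilted rule in each group, up to null sets. In particular, it is within-group fair. Every group receives all $K$ decisions with positive probability.*

*(b) Uniformly over these populations,*
$$L_K^{\rm suf}-L_K=\frac{P+o(1)}{K^2}.$$

*Proof.* We work in the rescaled coordinates.

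*An approximate tilt.* Let $c$ be a menu with distinct sites and $E(c)\le E_K+O(1)$. Call a cell *good* if it satisfies Lemma 6(ii). Call it *deep* if all cells within a fixed large distance are good. Good cells have area bounded below, and all cells have bounded diameter. So all but $o(K)$ cells are deep, and the others have total area $o(K)$. Define
$$w^a_j=\begin{cases}G\,(\alpha s\,\nabla\log r_a)(c_j)&\text{if }S_j\text{ is good},\\0&\text{otherwise.}\end{cases}$$
These vectors are $O(h)$ and differ by $O(h^2)$ between adjacent good cells. Differentiating $\sum_a\pi_ar_a=1$ gives
$$\sum_a\pi_ar_a(c_j)\,w^a_j=0. \tag{8}$$

In the next three formulas, smooth functions are evaluated at $c_j$. A centered regular hexagon of area $v$ has second moment matrix $Gv^2I$. A good cell therefore has second moment matrix $Gv_j^2sQ^{-1}+o(1)$ about its site. Expanding $r_a$ around $c_j$ gives, for good cells,
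$$e^a_j(0)=r_ae_j+f_av_jQ^{-1}w^a_j+o(h). \tag{9}$$

Let $H^a$ be the matrix (4) for group $a$ at $u=0$. On an edge of a deep cell with outward unit normal $\nu$, the direction $\xi=w^a$ has $J_{jk}=w^a_j\cdot(c_k-c_j)+O(h^2)$. Also $\nabla(q_j-q_k)=2Q(c_k-c_j)+O(h)$. The edge speed is thus $\nu\cdot Q^{-1}w^a_j+O(h^2)$. By the divergence theorem, for deep cells,
$$(H^aw^a)_j=f_a\int_{\partial S_j}(x-c_j)\big(\nu\cdot Q^{-1}w^a_j\big)+O(h^2)=f_av_jQ^{-1}w^a_j+O(h^2). \tag{10}$$

Finally, $\alpha^2=Z^2/(fs)$, and the integral in (7) is unchanged by rescaling the plane. A Riemann sum gives
$$\sum_a\pi_a\sum_{j\text{ deep}}f_av_j\;w^a_j\cdot Q^{-1}w^a_j=P+o(1). \tag{11}$$

*Upper bound.* Take a menu with $E(c)=E_K$. Its sites are distinct and $e_j=0$. By (3), (9) and (10), the entries of $H^aw^a-e^a(0)$ are $o(h)$ on deep cells and $O(h)$ on the other $o(K)$ cells. Since $Kh^2=1$,
$$\|H^aw^a-e^a(0)\|_2=o(1).$$
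Lemma 7 with $\delta=0$ gives $u^a$ with $\|u^a\|_\infty=O(h)$, and so $\|u^a\|_2=O(1)$. By (5), $\|H^au^a-e^a(0)\|_2=o(1)$. Then (6) gives $\|u^a-w^a\|_2=o(1)$. Taylor's formula yields
$$\Phi_a(u^a)-\Phi_a(0)=2u^a\cdot e^a(0)-u^a\cdot H^au^a+o(1)=w^a\cdot e^a(0)+o(1).$$
The tilted rules together are sufficient, with rescaled loss $\sum_a\pi_a\Phi_a(u^a)$. By (9) and (11),
$$K^2L_K^{\rm suf}\le E_K+P+o(1). \tag{12}$$

*Lower bound.* Take any optimal sufficient rule, with menu $c$. We may assume that its sites are distinct: otherwise merge decisions with equal profiles and give the freed decisions new, unused profiles. By (12), $E(c)\le E_K+O(1)$, so the tilts $w^a$ are defined for this menu. Lemma 3 gives
$$K^2L_K^{\rm suf}\ge\sum_a\pi_a\Phi_a(w^a).$$

Form the functions $q_j$ with tilt $w^a$, and let $R_a(x)=q_j(x)-\min_kq_k(x)$ for $x$ in the untilted cell $S_j$. Then
$$\Phi_a(w^a)=\Phi_a(0)+2w^a\cdot e^a(0)-\int R_af_a . \tag{13}$$
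Only sites at bounded distance from $x$ compete, so $R_a=O(h)$. The minimizer can change only if the old or the new site is good. In either case, $x$ is within $O(h)$ of the boundary of that good cell. Each good cell thus accounts for $O(h^2)$ of the integral, and those that are not deep contribute $o(1)$ in total.

Along an edge of a deep cell, only the two adjacent sites compete, except within $O(h)$ of its endpoints. Let $\ell$ be the norm of the untilted gradient of $q_j-q_k$. On one side of the edge, at distance $t$, the value of $R_a$ is $(2|J_{jk}|-\ell t)_+$, and on the other side it is zero. Both statements hold up to $O(h^2)$ in a strip of width $O(h)$. Integration across the edge gives $2J_{jk}^2/\ell+O(h^3)$, which matches (4). Therefore
$$\int R_af_a=w^a\cdot H^aw^a+o(1).$$
Only edges of good cells occur in this quadratic form, and their weights are bounded.

Now average (13) over groups. The first terms sum to $E(c)$. In the second terms, the contribution of the pooled errors $e_j$ cancels exactly by (8), and the rest is $2P+o(1)$ by (9) and (11). The third terms sum to $P+o(1)$ by (10) and (11). Thus
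$$K^2L_K^{\rm suf}\ge E(c)+P-o(1). \tag{14}$$
Since $E(c)\ge E_K$, inequalities (12) and (14) prove (b).

*The form of the optimum.* The same two inequalities give $E(c)\le E_K+o(1)$. For large $K$, Lemma 7 therefore applies to the menu of the optimal rule. With the menu fixed, the problem separates across groups. Every share is positive, so each group's assignment must be optimal. By Lemma 3, it equals the tilted rule of Lemma 7. That rule uses every decision, which also shows that no merging took place above. This proves (a). ∎

## 4 Illustrative Examples

### 4.1 Two Risks and Two Groups

Consider two binary outcomes, such as failure to appear and rearrest, with $\Omega=[0,1]^2$ and quadratic loss. Take two equally large groups with densities $1\pm t(2p_1-1)$, where $0<t<1$. Their base rates for the first outcome are $\frac12\pm\frac t6$.

The pooled density is uniform, so $Z=1$. The integrand in (7) is $4t^2/(1-t^2(2p_1-1)^2)$. Hence
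$$L_K\sim\frac5{18\sqrt3\,K},\qquad L_K^{\rm suf}-L_K\sim\frac{25\,t\operatorname{artanh}t}{972\,K^2}.$$
For $t=1/2$, the base rates are about $0.58$ and $0.42$. As $K\to\infty$, sufficiency raises the loss by a fraction of about $0.044/K$. For large $K$, within-group fairness adds no further cost.

### 4.2 Rectangular Decision Matrices

One could instead grade each risk separately and combine the grades in a table. The cells are then squares, indexed by $(i,l)$. With sites at their centers, the tilt $\xi_{(i,l)}=((-1)^i,0)$ makes every $J$ in (4) vanish, so $H$ is singular. The same alternating tilt exists for equal intervals on a line.

The argument of Lemma 7 thus depends on the shape of the cells. Three cells meet at each vertex of a honeycomb, and an alternating pattern cannot close up around all these vertices. Utility maximization produces nearly hexagonal cells, which lets each group correct its own calibration errors by moving linear thresholds.

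## 5 Conclusions

For binary outcomes, no fixed number of decisions reconciles sufficiency with within-group fairness for all populations. Under our smoothness assumptions, a fixed number does so once there are three or more classes. For three classes and enough decisions, a regulator need only impose sufficiency: the utility-maximizing response is then within-group fair, and its cost is given asymptotically by (7).

The results have limits. They concern known, positive score densities and a smooth value function, so they do not cover a small fixed set of actions. Our proofs give no numerical value for $K_0$. For four or more classes, we prove that asymptotically optimal fair rules exist, but not that the exact optimum is within-group fair. Our argument for that statement uses the hexagonal structure of optimal planar partitions, and its extension remains open.

## A Proof of Proposition 2

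A within-group fair rule splits group $a$ into $K_a\le K$ nondegenerate intervals with distinct labels. There are finitely many patterns of labels, so fix one and put $N=\sum_aK_a$. Condition (1) consists of $N$ linear equations in the $2mK$ polynomial coefficients. These equations depend smoothly on $N-m$ thresholds and $K$ profiles.

The equations are linearly independent. Different groups involve different coefficients. Within a group with intervals $I_j$, a nontrivial combination $\sum_j\lambda_j(p-c_j)\mathbf 1_{I_j}(p)$ is nonzero and changes sign at most $2K-1$ times. It therefore has a nonzero integral against a polynomial of degree less than $2K$ with the same sign changes.

The solutions, in coefficients, thresholds and profiles together, thus form a smooth manifold of dimension
$$2mK+(N-m)+K-N<2mK .$$
Its projection to the space of coefficients has measure zero. ∎

## B Proof of Lemma 6

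We use two classical facts [13]; see also [5].

- If a convex $k$-gon is tiled by $N$ convex polygons with $n_j$ sides, then $\sum_j(n_j-6)\le k$.
- A convex $n$-gon of area $v$ has second moment at least $\gamma_nv^2$ about any point, where
$$\gamma_n=\frac1{2n}\Big(\frac13\tan\frac\pi n+\cot\frac\pi n\Big).$$
Equality holds only for a regular polygon centered at that point.

Put $\gamma=\gamma_6=2G$. For $n=3,\dots,7$, the values of $1/\gamma_n$ are approximately $5.196$, $6$, $6.178$, $6.235$ and $6.258$. For all $n$, $1/\gamma_n<2\pi$. Hence
$$1/\gamma_n\le1/\gamma+(n-6)/25,$$
with a gap bounded away from zero for $n\ne6$.

Let $S$ be a convex $n$-gon of area $v$. For a constant matrix $Q$, let $I=\int_S(x-c)^\top Q(x-c)$, so that $I\ge\gamma_nsv^2$. Since $\gamma_nt^2-2\gamma t\ge-\gamma^2/\gamma_n$, for every $\bar v>0$ we have
$$\Delta:=\frac I{s\bar v^2}-2\gamma\frac v{\bar v}+\gamma+\frac{\gamma^2}{25}(n-6)\ge0. \tag{15}$$
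If $\Delta$ is small, then $n=6$ and
$$\Delta=\frac{I-\gamma sv^2}{s\bar v^2}+\gamma\Big(\frac v{\bar v}-1\Big)^2 .$$
Suppose that $S$ stays at bounded distance from $c$, and that $\bar v$ and the eigenvalues of $Q$ are bounded above and below. By compactness and the equality case, $\Delta\to0$ then forces $v-\bar v\to0$, and it forces $Q^{1/2}(S-c)$ to approach a centered regular hexagon.

We also use the following observation. If a point of $\Omega_K$ is at distance $t$ from the nearest site, adding a site there lowers $E$ by at least a constant times $t^4$. This holds because $b$ is comparable to squared distance, and because, by convexity, a disc centered in $\Omega_K$ with radius at most $\operatorname{diam}\Omega_K$ has a fixed fraction of its area in $\Omega_K$.

**(i)** The total area and $E(c)$ are both $O(K)$. For a large constant $C$, each of the following properties therefore fails for at most $K/4$ sites: the cell has area at most $C$; the cell contributes at most $C$ to $E(c)$; another site lies within distance $C$. The last count follows by packing discs.

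Removing a site with all three properties costs $O(1)$. Reinsert it at a point farthest from the sites, at distance $t$. Near-optimality gives $t^4\le C'(1+M)$. Since $b$ is comparable to squared distance, all cells have bounded diameter.

**(ii)** Apply (15) to each cell, with $Q=Q(c_j)$ and $\bar v=\alpha(c_j)$. By (i) and (2),
$$\sum_j\frac{I_j}{s(c_j)\alpha(c_j)^2}=(1+O(h))\frac{E(c)}{Z^2}=(\gamma+o(1))K,\qquad\sum_j\frac{v_j}{\alpha(c_j)}=(1+O(h))K .$$
The bound on the number of sides then gives $\sum_j\Delta_j=o(K)$. So all but $o(K)$ cells have $\Delta_j=o(1)$. These cells have area bounded below and bounded diameter, so only $O(\sqrt K)$ of them touch the boundary. This proves (ii).

**(iii)** Take $\delta_0\le1$. If two sites are at distance $t\le1$, removing one costs $O(t)$ by (i). Since $\Omega_K$ has area $K|\Omega|$, some point is at least a fixed positive distance from all sites. Reinserting the site there gains a fixed positive amount. For small $\delta_0$, the sites are therefore separated by a fixed distance. Each cell contains the part of a fixed disc around its site that lies in $\Omega_K$, so its mass is bounded below.

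Let $\bar c_j$ be the centroid of $S_j$ under $f$. Replacing $c_j$ by $\bar c_j$ while keeping the partition lowers the loss by $b(\bar c_j,c_j)\int_{S_j}f$. This is at most $\delta$. Hence $|\bar c_j-c_j|$ and $|e_j|$ are $O(\sqrt\delta)$.

A set of bounded diameter and area bounded below has average distance bounded below from any line. As $f$ is bounded above and below, $\bar c_j$ stays a fixed distance from each side of $\Omega_K$. For small $\delta_0$, so does $c_j$. This proves (iii).

**(iv)** Fix a large $\ell$. For large $K$, convexity provides a square $T\subset\Omega_K$ of side $\ell$ within distance $O(\ell)$ of the given site. Let $N$ be the number of cells meeting its interior. By (i) and (iii), $N$ is of order $\ell^2$, and all but $O(\ell)$ of these cells lie in the interior of $T$. Freeze $f$ and $Q$ at a point of $T$, which causes relative errors $O(\ell h)$.

Remove the $N-O(\ell)$ sites whose cells lie in $T$. A honeycomb that is regular for $Q$, with a suitable cell area $(1+O(1/\ell))|T|/N$, covers $T$ with at most that many cells. Insert their centers, projected onto $T$ in the norm of $Q$. The loss outside $T$ does not increase. Since $E(c)\le E_K+1$, the original cells satisfy
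$$\sum_j\int_{S_j\cap T}(x-c_j)^\top Q(x-c_j)\le\big(1+O(1/\ell+\ell h)\big)\frac{\gamma s|T|^2}N .$$

Apply (15) to the polygons $S_j\cap T$ with $\bar v=|T|/N$. The average of their values $\Delta_j$ is $O(1/\ell+\ell h)$. Taking first $\ell$ and then $K$ large makes the fraction of these cells that are not $\eta$-regular cells inside $T$ as small as we wish. Each cell has boundedly many neighbors, so some $\eta$-regular cell has only $\eta$-regular neighbors. It lies within distance $R=O(\ell)$ of the given site. ∎
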